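# The number of search directions needed for minimizing smooth compositions of max-type functions

Claude

*Autonomous unpublished manuscript*

Line search methods for inequality constrained problems built from smooth compositions of max-type functions try several directions at each iteration. We determine how many are needed when the directions depend only on the current function values and gradients. Let the maxima that enter with negative partial derivatives have $n_1+1,\dots,n_M+1$ pieces, and let $n=\sum n_i$. Then $n+1$ directions suffice for global convergence to inf-stationary points, with an exact search or an Armijo-type search along unit vectors. For these searches $n$ directions do not suffice if there are at least three variables and a further maximum of at least $n+2$ pieces enters with a positive sign. If the set of directions must be lower semicontinuous, and the dimension and this further maximum are large enough, the least number is exactly $\prod(n_i+1)$.

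AMS subject classification. Primary: 65K05. Secondary: 90C30, 49J52.

KEY WORDS: Nondifferentiable optimization, Quasidifferentiable functions, Feasible directions methods, Line searches, Lower bounds.

## 1. Introduction

Consider the problem

$$\text{minimize } f(x)=\tilde f(x,h(x)),\quad\text{subject to } g(x)=\tilde g(x,h(x))\le 0, \tag{1.1}$$

where $x\in R^N$, $h=(h_i)_{i\in I}$ and

$$h_i(x)=\max\{h_{ji}(x): j\in J_i\}. \tag{1.2}$$

The index sets are finite, and $\tilde f$, $\tilde g$ and the *pieces* $h_{ji}$ are continuously differentiable.

Kiwiel [7], building on [3] and [6], gave a method of feasible directions whose accumulation points are inf-stationary for (1.1). It computes a direction for every choice of nearly active pieces in the maxima that enter $\tilde f$ or $\tilde g$ with a negative partial derivative, and searches along all these directions at once. Thus $M$ absolute values may produce $2^M$ directions, and $f$ and $g$ are evaluated along each of them. We ask how many directions such a method really needs.

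Enumeration of nearly active pieces also underlies later methods for difference-of-convex and related programs [2], [12], [13]. It can be replaced by random choices if convergence with probability one is acceptable [5], [10], [13]. On the negative side, there are examples of jamming for particular methods [7], [17]. It is also known that the derivative-free method of [15] needs a dense set of directions, and that testing stationarity is computationally hard [16]. We know of no lower bound on the number of directions for methods that see all the pieces and may compute without limit.

We study *rules* that choose directions from the current values and gradients. A rule may be discontinuous, or even uncomputable. It has no memory, uses no randomization and does not see the coordinates of the iterate. The line search is either exact, as in [3], or the Armijo-type search of [7] applied to unit vectors.

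The lower bounds already hold in the class $\mathcal P=\mathcal P(N,K,n_1,\dots,n_M)$ of problems with

$$f=\psi+h_0-\sum_{i=1}^M h_i,\qquad g\equiv-1, \tag{1.3}$$

where $|J_0|=K$, $|J_i|=n_i+1\ge2$ for $i\ge1$, and $\psi$ and all pieces have Lipschitz gradients. Put

$$n=\sum_{i=1}^M n_i,\qquad n^*=\prod_{i=1}^M(n_i+1).$$

Our results are as follows.

(a) There is a globally convergent rule for all problems (1.1) with at most $1+\sum(|J_i|-1)$ directions, the sum being over the maxima with a negative partial derivative. On $\mathcal P$ this number is $n+1$ (Theorem 3.2).

(b) If $N\ge3$ and $K\ge n+2$, every rule with at most $n$ directions converges to a nonstationary point on some problem in $\mathcal P$, under both searches (Theorem 4.4).

(c) If $N\ge n$ and $K\ge n^*(n+2)/2$, the least number of directions for a lower semicontinuous rule that converges on $\mathcal P$ is $n^*$ (Theorem 5.1).

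Thus the product count of [7] cannot be lowered in general without giving up continuity, and then it drops exactly to a sum. The saving is in evaluations of $f$ and $g$. We do not reduce the order of the number of quadratic programming subproblems.

Several ideas are borrowed. The subproblems come from [7], and the convergence argument follows [7] and [14]. Trying every activity threshold resembles the rank reduction device of [11]. The problem in (b) is built against the method, in the manner of the resisting oracles of [9]. Covering theorems, which give (c), have been used to bound list sizes in learning theory [1], [4].

Section 2 describes the method and Section 3 proves its convergence. Section 4 contains the lower bound (b). Section 5 treats semicontinuous rules and the effect of the constraint, and Section 6 concludes.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $B(x,r)$ for a closed ball, $O(N)$ for the orthogonal group, and $a_\pm=\max\{\pm a,0\}$.

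## 2. Derivation of the method

Following [7], we measure progress from $x$ to $x'$ by

$$H(x',x)=\max\{f(x')-f(x),\,g(x')\},$$

so that $H(x,x)=g(x)_+$. Let $b^f$ be the gradient of $\tilde f$ in its first $N$ arguments, and let $a_i^f$ be its partial derivative with respect to the argument $h_i$, both taken at $(x,h(x))$. Define $b^g$ and $a_i^g$ likewise.

The *datum* $D(x)$ is the list of

$$f(x),\quad g(x),\quad b^f,\quad b^g,\quad a_i^f,\quad a_i^g,\quad h_{ji}(x),\quad \nabla h_{ji}(x).$$

It lies in a finite-dimensional space and depends continuously on $x$. It determines the *gaps* $\gamma_{ji}=h_i(x)-h_{ji}(x)\ge0$ and the directional derivative

$$f'(x;d)=\langle b^f,d\rangle+\sum_{i\in I}a_i^f\max\{\langle\nabla h_{ji}(x),d\rangle:\gamma_{ji}=0\},$$

and similarly $g'(x;d)$.

Let $H'(D;d)$ denote the derivative of $H(\cdot,x)$ at $x$ in the direction $d$. It equals $f'(x;d)$ if $g(x)<0$, equals $g'(x;d)$ if $g(x)>0$, and is the larger of the two if $g(x)=0$. We call $d$ a *descent direction* for $D$ if $H'(D;d)<0$. If there is none, $D$ is *stationary* and $x$ is *inf-stationary*.

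A *rule* is any map $\mathcal R$ that assigns to each datum a finite set of unit vectors.

ALGORITHM 2.1.

*Step 0 (Initialization).* Choose a rule $\mathcal R$, a point $x^1$, a number $m>0$ and one of the searches (A), (E) below. Set $k=1$.

*Step 1 (Stopping criterion).* If $D(x^k)$ is stationary, stop.

*Step 2 (Direction finding).* Set $\mathcal R^k=\mathcal R(D(x^k))$.

*Step 3 (Stepsize selection).*

(A) Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$\min_{d\in\mathcal R^k}H(x^k+td,x^k)\le g(x^k)_+-mt^2, \tag{2.1}$$

and a direction $d$ attaining this minimum.

(E) Take $d\in\mathcal R^k$ and $t\ge0$ minimizing $H(x^k+td,x^k)$.

Set $x^{k+1}=x^k+td$. If $\mathcal R^k$ is empty, or if (A) admits no $t$, set $x^{k+1}=x^k$.

*Step 4.* Replace $k$ by $k+1$ and return to Step 1.

For (E) we consider only runs in which the minima are attained. A rule is *convergent* on a class of problems, for a given search, if every accumulation point of every infinite run is inf-stationary.

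We now construct two rules. A *selection* is an element $\sigma\in\prod_{i\in I}J_i$. It is *active* if $\gamma_{\sigma_i i}=0$ for all $i$. Put

$$\hat f_\sigma(d)=\langle b^f,d\rangle+\sum_{i\in I}(a_i^f)_+\max_{j\in J_i}\,[\langle\nabla h_{ji}(x),d\rangle-\gamma_{ji}]-\sum_{i\in I}(a_i^f)_-\langle\nabla h_{\sigma_i i}(x),d\rangle,$$

define $\hat g_\sigma$ in the same way, and let

$$\hat H_\sigma(d)=\max\{\hat f_\sigma(d),\,g(x)+\hat g_\sigma(d)\}-g(x)_+ .$$

These are the models of [7] with an infinite anticipation tolerance and a common selection for $f$ and $g$.

Let $d(D,\sigma)$ minimize $\hat H_\sigma(d)+\frac12|d|^2$. This is a quadratic programming problem. Its objective is strongly convex in $d$ and jointly continuous in $(D,d)$, so $d(D,\sigma)$ is continuous in $D$. It depends only on the components $\sigma_i$ with $i$ in

$$I_-(D)=\{i\in I: a_i^f<0\ \text{ or }\ a_i^g<0\}.$$

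LEMMA 2.2 (cf. [7]). *If $\sigma$ is active and $d(D,\sigma)\ne0$, then $d(D,\sigma)$ is a descent direction for $D$. If $D$ is nonstationary, such a selection exists.*

P r o o f. For active $\sigma$ we have $f'(x;\cdot)\le\hat f_\sigma$ and $g'(x;\cdot)\le\hat g_\sigma$, hence $H'(D;\cdot)\le\hat H_\sigma$. Since $\hat H_\sigma(0)=0$, the vector $d=d(D,\sigma)$ satisfies $\hat H_\sigma(d)\le-\frac12|d|^2$. This proves the first assertion.

If $H'(D;d)<0$, choose an active $\sigma$ with $\langle\nabla h_{\sigma_i i}(x),d\rangle=h_i'(x;d)$ for all $i$. Then $\hat H_\sigma(td)=tH'(D;d)$ for small $t>0$, so $d(D,\sigma)\neq0$. ∎

The *full rule* $\mathcal R_*(D)$ consists of all nonzero vectors $d(D,\sigma)$, normalized.

The *threshold rule* keeps one of them for each value of the gaps. Let

$$\Gamma(D)=\{0\}\cup\{\gamma_{ji}: i\in I_-(D),\ j\in J_i\}.$$

For each $\tau\in\Gamma(D)$ fix a selection $\sigma(\tau)$ that

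$$\text{maximizes } |d(D,\sigma)|\quad\text{subject to}\quad \gamma_{\sigma_i i}\le\tau\ \text{ for all } i\in I. \tag{2.2}$$

Then $\mathcal R_\Gamma(D)$ consists of the nonzero vectors $d(D,\sigma(\tau))$, normalized. Every maximum has a zero gap, so

$$|\mathcal R_\Gamma(D)|\le1+\sum_{i\in I_-(D)}(|J_i|-1),\qquad |\mathcal R_*(D)|\le\prod_{i\in I_-(D)}|J_i|. \tag{2.3}$$

## 3. Convergence

Call a rule *reliable* if it has the following property: whenever $D^k\to\bar D$ and $\bar D$ is nonstationary, there are vectors $d^k\in\mathcal R(D^k)$, along a subsequence, that converge to a descent direction for $\bar D$. Taking $D^k=\bar D$ shows that $\mathcal R(\bar D)$ then contains a descent direction, so search (A) is finite.

LEMMA 3.1. *The rules $\mathcal R_\Gamma$ and $\mathcal R_*$ are reliable.*

P r o o f. Since $\mathcal R_\Gamma\subset\mathcal R_*$, it suffices to treat $\mathcal R_\Gamma$. Let $D^k\to\bar D$ with $\bar D$ nonstationary. By Lemma 2.2 there is a selection $\bar\sigma$, active for $\bar D$, with $d(\bar D,\bar\sigma)\ne0$.

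Let $\tau_k$ be the largest of the gaps $\gamma_{\bar\sigma_i i}$ of $D^k$ with $i\in I_-(D^k)$, or zero if there are none. Then $\tau_k\in\Gamma(D^k)$ and $\tau_k\to0$. Replacing the components of $\bar\sigma$ outside $I_-(D^k)$ by active ones makes it feasible in (2.2) and does not change $d(D^k,\bar\sigma)$. Hence

$$|d(D^k,\sigma(\tau_k))|\ge|d(D^k,\bar\sigma)|. \tag{3.1}$$

Along a subsequence, $\sigma(\tau_k)$ is a fixed selection $\sigma$. Its gaps are at most $\tau_k$, so it is active for $\bar D$. By (3.1) and continuity, $d(D^k,\sigma)\to d(\bar D,\sigma)\ne0$. Lemma 2.2 completes the proof. ∎

THEOREM 3.2. *Every reliable rule is convergent on all problems (1.1), for either search. In particular, this holds for $\mathcal R_\Gamma$, whose size is bounded in (2.3).*

P r o o f. Suppose a subsequence of $\{x^k\}$ tends to a point $\bar x$ that is not inf-stationary. Along a further subsequence, some $d^k\in\mathcal R^k$ tend to a descent direction $\bar d$ for $D(\bar x)$. Fix $\bar t\in\{1,\frac12,\dots\}$ with

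$$H(\bar x+\bar t\bar d,\bar x)<g(\bar x)_+-m\bar t^{\,2}.$$

By continuity, $\bar t$ satisfies (2.1) for all large $k$ in the subsequence. For either search, therefore,

$$H(x^{k+1},x^k)\le g(x^k)_+-m\bar t^{\,2}\quad\text{for infinitely many }k.$$

Moreover, $H(x^{k+1},x^k)\le g(x^k)_+$ for all $k$.

If no iterate is feasible, these inequalities give $g(x^k)\to-\infty$, which is absurd. Otherwise all later iterates are feasible and $f(x^k)\to-\infty$, which contradicts the continuity of $f$ at $\bar x$. ∎

REMARK 3.3. The proof of Lemma 3.1 uses only thresholds $\tau_k\to0$. One may therefore discard all $\tau\in\Gamma(D)$ that exceed a fixed tolerance $\delta>0$. Then only the pieces with gaps at most $\delta$ contribute to the first bound in (2.3).

## 4. A lower bound

In this section all data are those of problems in $\mathcal P$. We begin with the simplest way in which a rule can fail.

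LEMMA 4.1. *Suppose that $D$ is nonstationary and $\mathcal R(D)$ contains no descent direction. Then there is a problem in $\mathcal P$, with bounded level sets and $D(0)=D$, such that $f(td)>f(0)$ for all $t>0$ and $d\in\mathcal R(D)$. On this problem Algorithm 2.1 never leaves $x^1=0$.*

P r o o f. Realize $D$ at the origin by affine pieces and an affine $\psi$. Then $f$ has a Lipschitz constant $L$, and $f(v)-f(0)=f'(0;v)$ on some ball $B(0,\rho)$. Add $\Lambda|x|^2$ to $\psi$, with $\Lambda>L/\rho$. ∎

Assume from now on that $N\ge3$ and $K\ge n+2$. We construct a family of data in which the $n$ gaps can be closed one after another, each closure moving the descent directions into a new cone.

Write $x=(y,z)\in R^{N-2}\times R^2$. Partition $\{1,\dots,n\}$ into sets $L_i$ with $|L_i|=n_i$. For $l=1,\dots,n$ and $j=0,\dots,n$ put

$$w_l(z)=4^l(z_1-lz_2),\qquad r^l=(l+\tfrac12,\,1),$$

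$$q_j(z)=\sum_{i=1}^M\max\big(\{0\}\cup\{w_l(z): l\in L_i,\ l\le j\}\big),$$

$$C_l=\{z: z_2>0,\ |z_1/z_2-l-\tfrac12|<\tfrac14\}.$$

The cones $C_l$ are open and disjoint. At $r^l$ the forms $w_{l+1},\dots,w_n$ are negative, while $w_l$ is positive and strictly larger than $w_1,\dots,w_{l-1}$. Hence

$$q_j(r^l)=q_n(r^l)\ \text{ if } j\ge l,\qquad q_j(r^l)<q_n(r^l)\ \text{ if } j<l. \tag{4.1}$$

For the same reason the maximum containing $w_{l+1}$ is not affine on the segment $[r^l,r^{l+1}]$. All terms of $q_n$ are convex, so $q_n$ is not affine there either.

For $s\in R^n$ let $p_s(z)$ be the maximum of the following $n+2$ linear forms:

- for each $l<n$, the form with values $q_n(r^l)-s_l$ at $r^l$ and $q_n(r^{l+1})-s_{l+1}$ at $r^{l+1}$;
- the form with value $q_n(r^1)-s_1$ at $r^1$ and $z_1$-coefficient $-A$;
- the form with value $q_n(r^n)-s_n$ at $r^n$ and $z_1$-coefficient $A$;
- the form $-A'z_2$.

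Take $A$ larger than the Lipschitz constant of $q_n$. On the line $z_2=1$, the function $p_0$ is then a broken line with strictly increasing slopes. It meets $q_n$ at the points $r^l$ and lies strictly above $q_n$ elsewhere. Also $p_0>q_n$ when $z_2=0\ne z_1$. By continuity and homogeneity, for $A'$ large enough,

$$p_0(z)>q_n(z)\quad\text{unless $z$ is a nonnegative multiple of some } r^l. \tag{4.2}$$

For a small $\varepsilon>0$ and $\gamma\in[0,\varepsilon]^n$, put $s=(\gamma_2,\dots,\gamma_n,\varepsilon)$ and

$$F_\gamma(y,z)=[\,p_s(z)-\gamma_1y_1]-\sum_{i=1}^M\max\big(\{0\}\cup\{w_l(z)-\gamma_l: l\in L_i\}\big). \tag{4.3}$$

The bracket is a maximum of $n+2$ linear pieces. We repeat one of them if $K>n+2$. Thus $F_\gamma$ has the form (1.3), and $F_\gamma(0)=0$.

Say that $\gamma$ has *level* $j$ if its first $j$ components vanish and the others are positive. In that case the derivative of $F_\gamma$ at the origin is

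$$F_\gamma'(y,z)=p_s(z)-q_j(z)-\gamma_1y_1 . \tag{4.4}$$

LEMMA 4.2. *There are $\varepsilon,\kappa>0$ such that, for every $\gamma\in[0,\varepsilon]^n$ of level $j$, the function $F'_\gamma$ takes negative values and the following hold.*

*(i) If $j=0$, every unit vector $(y,z)$ with $F_\gamma'(y,z)<0$ satisfies $\kappa|z|\le\gamma_1$.*

*(ii) If $j\ge1$, the pieces of $F_\gamma$ do not depend on $y$. Moreover, $F'_\gamma(y,z)<0$ implies $z\in C_j$, and $F'_\gamma(y,z)>0$ when $z_2=0\ne z_1$.*

P r o o f. By (4.1) and (4.2), $p_0-q_j$ is positive on the compact set of unit vectors outside $C_1\cup\dots\cup C_j$. Hence, for small $\varepsilon,\kappa>0$, all $j$ and all $s\in[0,\varepsilon]^n$,

$$p_s(z)-q_j(z)\ge\kappa|z|\quad\text{for } z\notin C_1\cup\dots\cup C_j. \tag{4.5}$$

For small $\varepsilon$, the restriction of $p_s$ to $z_2=1$ is still a broken line with corners at the $r^l$, where its values are $q_n(r^l)-s_l$.

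If $j=0$, the direction of increasing $y_1$ is a descent direction, and (i) follows from (4.4) and (4.5).

Let $j\ge1$. Then $\gamma_1=0$, $s_l=0$ for $l<j$, and $s_j>0$. Thus $F_\gamma'(0,r^j)=-s_j<0$. For $l<j$, the restriction of $p_s-q_j$ to $z_2=1$ vanishes at $r^l$, is positive on the boundary of $C_l$ by (4.5), and is concave between $r^l$ and each boundary point. So $p_s-q_j\ge0$ on $C_l$. Together with (4.5), this gives (ii). ∎

For $T\in O(N)$ and $c\in R$, let $D(\gamma,T,c)$ be the datum at the origin of the problem with $\psi\equiv c$ and $f(x)=c+F_\gamma(Tx)$. The next lemma shows that a rule with $n$ directions must overlook one of the cones.

LEMMA 4.3. *Suppose that $|\mathcal R(D)|\le n$ for all $D$, and that $\mathcal R(D)$ contains a descent direction whenever $D$ is nonstationary. Then there are $\bar\gamma$ of positive level, a nonempty open set $U\subset O(N)\times R$ and a dense subset $W\subset U$ with the following property. For each $(T,c)\in W$ there are $\gamma^\nu\to\bar\gamma$ of level $0$, with $\gamma^\nu\ge\bar\gamma$ componentwise, such that*

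$$\mathcal R(D(\gamma^\nu,T,c))=\{d^{\nu,1},\dots,d^{\nu,n}\},\qquad d^{\nu,a}\to d^a\ \text{ as }\nu\to\infty,$$

*where repetitions are allowed, $F'_{\bar\gamma}(Td^a)\ge0$ for all $a$, and $Td^1$ has zero $z$-component.*

P r o o f. Fix $(T,c)$. We first show that some $\bar\gamma$ of positive level with rational components admits such a sequence. Suppose not. We prove the following statement by induction on $j$.

$(S_j)$ Every rational $\bar\gamma$ of level $j$ is a limit of vectors $\gamma^\nu\ge\bar\gamma$ of level $0$ for which $T\mathcal R(D(\gamma^\nu,T,c))$ contains $j+1$ distinct vectors: one with $\kappa|z|\le\gamma_1^\nu$, and one with $z\in C_l$ for each $l=1,\dots,j$.

For $j=0$ take $\gamma^\nu=\bar\gamma$ and use Lemma 4.2(i).

Let $\bar\gamma$ be rational of level $j\ge1$. Raising its $j$-th component slightly gives rational vectors of level $j-1$. By $(S_{j-1})$ and a diagonal choice, we obtain $\gamma^\nu\to\bar\gamma$ for which the first $j$ of the required vectors are present. Pass to a subsequence along which all the directions converge. Since $\gamma_1^\nu\to0$, one of the limits $Td^a$ has $z=0$.

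By our supposition, some limit $Td^a$ satisfies $F'_{\bar\gamma}(Td^a)<0$. By Lemma 4.2(ii) its $z$-component lies in $C_j$. For large $\nu$ the $z$-component of $Td^{\nu,a}$ is therefore in $C_j$ and bounded away from zero. So this vector differs from the other $j$, which proves $(S_j)$.

But $(S_n)$ contradicts $|\mathcal R(D)|\le n$. Thus every $(T,c)$ is served by one of countably many $\bar\gamma$. By Baire's theorem, the pairs served by one of them are dense in some nonempty open set. ∎

It remains to make the algorithm encounter these data at consecutive iterates of a single problem.

THEOREM 4.4. *Let $N\ge3$, $K\ge n+2$ and $m>0$, and suppose that $|\mathcal R(D)|\le n$ for all data of $\mathcal P$. Then there are a problem in $\mathcal P$ with bounded level sets and a starting point from which Algorithm 2.1, with either search, converges to a point that is not inf-stationary. Consequently, for either search, the least number of directions of a rule convergent on $\mathcal P$ is $n+1$.*

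P r o o f. The last assertion follows from the first and Theorem 3.2. By Lemma 4.1 we may assume that Lemma 4.3 applies. Write $F=F_{\bar\gamma}$, let $\ell_\alpha$ be its affine pieces, and put

$$Z=\{v: F'(v)\ge0\}.$$

By Lemma 4.2(ii), $Z$ is a closed cone containing the half-space $z_2\le0$. Both $Z$ and the $\ell_\alpha$ are invariant under translations in $y$. Choose $\rho_0>0$ with $F=F'$ on $B(0,\rho_0)$. As in Lemma 4.1, choose $\Lambda>0$ with $F(v)+\Lambda|v|^2>0$ on $Z\setminus\{0\}$.

Fix a smooth $\chi:R^N\to[0,1]$ that equals $1$ on $B(0,\frac14)$ and vanishes outside $B(0,\frac12)$. To *paste $\tilde u$ into $u$ at $(a,\rho)$* means to replace $u$ by

$$u+\chi((\cdot-a)/\rho)\,(\tilde u-u).$$

We modify $\psi$ and the pieces $h_\alpha$ in stages. Stage $k$ starts with smooth functions, a point $x^k$ and a pair $(T_k,c_k)\in W$ such that

$$\psi(x)=c_k+\Lambda|x-x^k|^2,\quad h_\alpha(x)=\ell_\alpha(T_k(x-x^k))\quad\text{near }x^k, \tag{4.6}$$

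$$f>c_k\quad\text{on } X_k\setminus\{x^k\},\qquad\text{where } X_k=x^k+T_k^{-1}Z. \tag{4.7}$$

For $k=1$ take $x^1=0$ and any pair in $W$, and let (4.6) hold on all of $R^N$. All changes will occur in one bounded set, so $f$ always grows quadratically at infinity.

At stage $k$, take $\gamma^\nu$, $d^{\nu,a}$ and $d^a$ from Lemma 4.3 for $(T_k,c_k)$, and write $e=d^1$.

*(i) Lowering $f$ along $e$.* Choose $t=t_k\in\{1,\frac12,\dots\}$ so small that

- (4.6) holds on $B(x^k,2t)$, $2t\le\rho_0$ and $4mt^2<1$;
- $4t$ is less than the distance from $x^k$ to each earlier iterate;
- $(T_k,c^\circ)\in U$, where $c^\circ=c_k-2mt^2$.

Further smallness requirements appear in (v). Put $x^\circ=x^k+te$, and paste $c^\circ+\Lambda|x-x^\circ|^2$ into $\psi$ at $(x^\circ,t)$. Call the resulting objective $f^\circ$.

On $B(x^k,2t)$ the new $\psi$ exceeds $c^\circ$ except at $x^\circ$. On $X_k\cap B(x^k,2t)$ we have $F(T_k(x-x^k))\ge0$. With (4.7) this gives

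$$f^\circ>c^\circ\quad\text{on } X_k\setminus\{x^\circ\}. \tag{4.8}$$

Since $T_ke$ has zero $z$-component, $X_k=x^\circ+T_k^{-1}Z$, and $h_\alpha(x)=\ell_\alpha(T_k(x-x^\circ))$ on $B(x^k,2t)$.

*(ii) Choosing the next direction and the next pair.* Let $E_\nu=\{d^{\nu,a}:d^a=e\}$. We claim that for large $\nu$ there are $e^\nu\in E_\nu$ and $(T^\nu,c^\nu)\in W$ such that $(T^\nu,c^\nu)\to(T_k,c^\circ)$ and

$$F'(\pm T^\nu e^\nu)>0,\qquad z_2(T^\nu e^\nu)>0,\qquad z_2(T^\nu d)<0\ \text{ for } d\in E_\nu\setminus\{e^\nu\}. \tag{4.9}$$

Here $z_1(\cdot)$ and $z_2(\cdot)$ denote the last two coordinates.

Let $\zeta$ be the last row of $T_k$, so that $\langle\zeta,e\rangle=0$. Choose $\zeta'$ within $1/\nu$ of $\zeta$ such that the ratios $\langle\zeta',d\rangle/\langle e,d\rangle$ are distinct for distinct $d\in E_\nu$. Let the largest ratio $\theta$ be attained at $e^\nu$. Then $\theta\to0$ as $\nu\to\infty$. The vector $\zeta'-\theta e$ is orthogonal to $e^\nu$ and has negative inner product with the other elements of $E_\nu$.

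Take orthogonal matrices $T$, tending to $T_k$ as $\nu\to\infty$, whose last row is this vector normalized. After a small rotation of the other rows, $z_1(Te^\nu)\ne0$. Then $F'(\pm Te^\nu)>0$ by Lemma 4.2(ii). One more arbitrarily small rotation gives $z_2(Te^\nu)>0$. The conditions (4.9) are open and $W$ is dense in $U$, so the claim follows.

*(iii) Inserting the data.* Put $\xi^\nu=x^k+te^\nu$, so that $\xi^\nu\to x^\circ$. Fix $\rho\in(0,t/8)$, independent of $\nu$, such that $V=B(x^\circ,\rho/4)$ misses the rays from $x^k$ in the directions $d^a\ne e$. Make the following changes.

- At $(x^k,\rho)$, paste the pieces of $F_{\gamma^\nu}(T_k(x-x^k))$ into the corresponding $h_\alpha$.
- At $(x^\circ,\rho)$, paste $\ell_\alpha(T^\nu(x-\xi^\nu))$ into $h_\alpha$, and $c^\nu+\Lambda|x-\xi^\nu|^2$ into $\psi$.

Call the resulting objective $f^\nu$. Each change is a fixed cutoff times an affine function whose coefficients tend to zero. Hence the changes tend to zero in the $C^2$ norm, and $f^\nu\to f^\circ$ uniformly. The datum at $x^k$ is now $D(\gamma^\nu,T_k,c_k)$, and for large $\nu$

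$$f^\nu(x)=c^\nu+F'(T^\nu(x-\xi^\nu))+\Lambda|x-\xi^\nu|^2\quad\text{on } V. \tag{4.10}$$

*(iv) The outcome of the search.* Let $S^\nu$ be the union of the rays from $x^k$ in the directions $d^{\nu,a}$, and let $X^\nu=\xi^\nu+(T^\nu)^{-1}Z$. Every limit of points of $S^\nu\cup X^\nu$, as $\nu\to\infty$, lies in $X_k$. By (4.8), uniform convergence and growth at infinity, for large $\nu$ the difference $f^\nu-c^\nu$ has a positive lower bound on $(S^\nu\cup X^\nu)\setminus V$.

Inside $V$ we use (4.10). It shows at once that $f^\nu>c^\nu$ on $X^\nu\cap V$ except at $\xi^\nu$. For large $\nu$, only the rays with directions in $E_\nu$ meet $V$.

- On the ray with direction $e^\nu$, the first condition in (4.9) shows that $f^\nu-c^\nu$ grows at least linearly on both sides of $\xi^\nu$.
- On the other rays of $E_\nu$, the remaining conditions give $z_2(T^\nu(x-\xi^\nu))<0$. So these rays avoid $\xi^\nu$ and lie in $X^\nu$.

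Fix a large $\nu$, and set $x^{k+1}=\xi^\nu$, $(T_{k+1},c_{k+1})=(T^\nu,c^\nu)$, $S_k=S^\nu$ and $f=f^\nu$. Then (4.6) and (4.7) hold for $k+1$, and for some $\mu_k>0$

$$f(x)\ge c_{k+1}+\mu_k|x-x^{k+1}|\quad\text{for } x\in S_k, \tag{4.11}$$

$$mt_k^2<c_k-c_{k+1}<4mt_k^2<1. \tag{4.12}$$

*(v) Passing to the limit.* Stage $k$ changes nothing outside $B(x^k,2t)$, and it preserves the value $f(x^k)=c_k$. We claim that it lowers $f(x)$ by at most $\eta|x-x^k|$, where $\eta$ can be made arbitrarily small by taking first $t$ small and then $\nu$ large.

The change in (i) is $O(t^2)$ and occurs where $|x-x^k|\ge t/2$. The changes at $x^\circ$ in (iii) occur in the same region and tend to zero. At $x^k$, the pieces of $h_0$ change by $o(1)|x-x^k|$, while those of $h_1,\dots,h_M$ can only decrease, because $\gamma^\nu\ge\bar\gamma$. This proves the claim.

On $B(x^k,2t)$ we have $|x-x^k|\le|x-x^{l+1}|$ for all $l<k$. For $k\ge2$ require $\eta\le2^{-k}\min_{l<k}\mu_l$. Then each inequality (4.11) survives all later stages with $\mu_k/2$ in place of $\mu_k$. Require also that $t_k$, $|\gamma^\nu-\bar\gamma|$ and the $C^2$ norms of the changes in (iii) be at most $2^{-k}$.

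The pieces then converge in $C^2$, with bounded second derivatives. In (i), the gradient of $\psi$ changes by $O(t_k)$ and its Hessian by $O(1)$, with constants depending only on $m$, $\Lambda$ and $\chi$. Each stage works in a ball where the Hessian of $\psi$ is initially $2\Lambda$ times the identity, so these Hessian bounds do not accumulate. Thus $\psi$ converges in $C^1$ to a function with Lipschitz gradient. The limit problem belongs to $\mathcal P$ and has bounded level sets.

In this problem the datum at $x^k$ is the one inserted at stage $k$. It is nonstationary, and the search rays form $S_k$. By (4.11), with $\mu_k/2$, the point $x^{k+1}$ is the unique minimizer of $f$ on $S_k$. By (4.12), $H(\cdot,x^k)=f-c_k$ on $S_k$. So search (E) returns $x^{k+1}$. Again by (4.12), search (A) rejects every $t\ge2t_k$, accepts $t_k$ and returns the same point.

Finally, $\sum t_k<\infty$, so $x^k$ converges to a point $\bar x$. By continuity, $D(\bar x)=D(\bar\gamma,\bar T,f(\bar x))$, where $\bar T$ is an accumulation point of $\{T_k\}$. This datum is nonstationary by Lemma 4.2. ∎

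## 5. Extensions

The threshold rule is in general discontinuous, because of the maximization in (2.2). We now show that this cannot be avoided.

Call a rule *lower semicontinuous* if $\{D:\mathcal R(D)\cap G\neq\emptyset\}$ is open for every open $G\subset R^N$. The full rule $\mathcal R_*$ has this property. So does any rule obtained by normalizing the nonzero values of finitely many continuous maps.

We use the theorem of Knaster, Kuratowski and Mazurkiewicz [8]. It states that if closed subsets of a simplex are indexed by its vertices, and every face is covered by the sets belonging to its own vertices, then all the sets have a common point.

THEOREM 5.1. *Let $N\ge n$ and $K\ge n^*(n+2)/2$. For either search, the least number of directions of a lower semicontinuous rule convergent on $\mathcal P$ is $n^*$. The lower bound holds for every stepsize procedure that stays on the search rays and does not increase $f$.*

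P r o o f. The rule $\mathcal R_*$ gives the upper bound. Let $\mathcal R$ be any lower semicontinuous convergent rule. By Lemma 4.1, which applies to every stepsize procedure of the stated kind, $\mathcal R$ supplies a descent direction for every nonstationary datum.

Let $Q\subset R^n\subset R^N$ be a product of simplices of dimensions $n_1,\dots,n_M$, each centered at the origin. It has $n^*$ vertices and $n^*n/2$ edges. Let $h_i$ be the support function of the $i$-th simplex, so that $\sum_{i\ge1}h_i$ is the support function of $Q$.

Let $\Sigma$ be the simplex of probability vectors $\lambda=(\lambda_v)$ indexed by the vertices $v$ of $Q$. For $\lambda\in\Sigma$ let $h_0$ be the maximum of the linear forms whose gradients are the points $(1-\lambda_v)v$ and the midpoints of the edges of $Q$. Repeat a piece if necessary to obtain $K$ pieces. With $\psi=0$, this defines a datum $D_\lambda$ at the origin that is continuous in $\lambda$.

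All gradients of the pieces of $h_0$ lie in $Q$, and a vertex $v$ with $\lambda_v>0$ is not among them. A direction that exposes such a vertex is therefore a descent direction, so $D_\lambda$ is nonstationary. Conversely, the face of $Q$ exposed by a descent direction contains none of these gradients. It thus contains no edge, and is a single vertex $v$ with $\lambda_v>0$.

Let $V_v$ be the set of $\lambda$ for which $\mathcal R(D_\lambda)$ contains a descent direction exposing $v$. These sets cover $\Sigma$, and $V_v\subset\{\lambda_v>0\}$. Being a descent direction that exposes $v$ is an open condition on $(\lambda,d)$. By lower semicontinuity, each $V_v$ is open in $\Sigma$.

Take a continuous partition of unity $(\theta_v)$ subordinate to $(V_v)$. Every $\lambda$ has a vertex $v$ with $\theta_v(\lambda)\ge1/n^*$, and then $\lambda_v>0$. So the closed sets $\{\theta_v\ge1/n^*\}$ satisfy the hypothesis of [8] and have a common point $\lambda$. This point lies in every $V_v$. Hence $\mathcal R(D_\lambda)$ contains $n^*$ distinct directions. ∎

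Some condition on $K$ is needed in Theorem 4.4: without $h_0$, two directions suffice for (1.3). The next result proves this, and shows that a single linear constraint restores the bound $n+1$ for reliable rules.

PROPOSITION 5.2. *Consider objectives $f=\psi-\sum_{i=1}^Mh_i$ with $|J_i|=n_i+1$.*

*(i) For $g\equiv-1$ there is a reliable rule with two directions.*

*(ii) For $N\ge2$ and $g(x)=x_2$, every reliable rule uses at least $n+1$ directions at some datum.*

P r o o f. (i) Put $v^\sigma=\nabla\psi(x)-\sum_i\nabla h_{\sigma_i i}(x)$. Then $f'(x;d)$ is the minimum of $\langle v^\sigma,d\rangle$ over the active selections. There is $\kappa>0$, depending only on $N$ and $n^*$, such that some unit vector $d$ satisfies

$$|\langle v^\sigma,d\rangle|\ge\kappa|v^\sigma|\quad\text{for all }\sigma.$$

Indeed, for small $\kappa$ the $n^*$ excluded slabs have too little measure to cover the sphere. Let the rule return $\{d,-d\}$. At a nonstationary limit datum some active $\sigma$ has $v^\sigma\ne0$. Choosing the signs so that $\langle v^\sigma,d\rangle\le0$ along the sequence, and passing to a convergent subsequence, proves reliability.

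(ii) For $\gamma\in[0,1]^n$ put $(s_0,\dots,s_n)=(\gamma_1,\dots,\gamma_n,1)$. Consider the datum at the origin of the problem with

$$f(x)=-x_2-s_0x_1-\sum_{i=1}^M\max\big(\{0\}\cup\{s_lx_1-\gamma_l:l\in L_i\}\big).$$

If $\gamma$ has level $j$, the descent directions are exactly those with $0<-d_2<s_jd_1$.

We claim that every $\bar\gamma$ of level $j$ is a limit of vectors $\gamma$ at which the rule has $j+1$ distinct directions with $|d_2|<\bar s_j$. For $j=0$ this follows from reliability. For $j\ge1$, approximate $\bar\gamma$ by vectors of level $j-1$, for which $s_{j-1}=\gamma_j\to0$. Induction gives a sequence tending to $\bar\gamma$ along which the rule has $j$ distinct directions with $d_2\to0$. Along a subsequence, reliability supplies one more, whose limit satisfies $0<-d_2<\bar s_j$. This proves the claim, and $j=n$ gives (ii). ∎

Part (ii) concerns reliability, the property used in the convergence proof. It does not assert that smaller rules actually jam on this particular class.

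## 6. Conclusions

We have shown that the simultaneous line search of [7] needs only one direction for each activity threshold, so that a sum replaces a product. For memoryless, translation invariant rules, and under the stated conditions on $N$ and $K$, the sum is optimal for searches (A) and (E), and the product is optimal among lower semicontinuous rules.

The lower bound of Theorem 4.4 does not cover methods with memory or randomization, searches along curves, or Armijo-type searches in which the rule also sets the initial step length. We have not determined the least number of directions for $N\le2$, for $1<K<n+2$, or for analytic data.
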